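\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vt}{\vartheta}
\newcommand{\oX}{\overline{X}}

\begin{document}

\title{Surely optimal dual martingales: exact distance formulas and sharp stability bounds for Bermudan products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give sharp quantitative forms of the characterization theorem and the stability theorem of Schoenmakers, Zhang and Huang for surely optimal dual martingales. The setting is an integrable cash-flow with exercise dates $0,\dots,T$ on an arbitrary filtration.

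We first compute exactly the $L_1$ distance from a martingale to the martingales that are surely optimal at a given date. We then show that the duality gap is at most $\sqrt{\sigma(2D-\sigma)}$ whenever $\sigma\le D<\infty$. Here $\sigma^2$ is the expected conditional variance of the dual estimator, and $D$ is the $L_2$ norm of the terminal drawdown of the penalized cash-flow. Uniformly in $T$ this bound is best possible. If the variances are at most $\sigma^2\le D^2$ at all dates, the martingale lies within $5T^{3/4}\sqrt{\sigma D}$ of one that is surely optimal at all dates, and this order is attained.

Finally we bound the gap by the population residuals of the backward dual regression alone, with no uniform integrability assumption. The worst-case ratio of the gap to the largest residual standard deviation has exact order $T^{1/4}$. Moreover, an explicit exercise rule attains the dual maximum on every path up to $3+2\sqrt2$ times the largest residual on that path. No smaller constant works for all $T$.
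\\[0.2cm]\emph{Keywords:} Bermudan options, duality, surely optimal martingales, stability, prophet inequalities.
\\[0.2cm]\emph{MSC:} 60G40, 60G42, 91G60
\end{abstract}

\section{Introduction}

In high dimension the price of a Bermudan product is usually bracketed by simulation. Every exercise policy gives a lower bound. By the duality of \citet{Ro} and \citet{HK}, every martingale gives an upper bound, namely the expected maximum of the cash-flow minus the martingale. The martingale may be derived from an approximate solution of the stopping problem, as in \citet{AB} and \citet{BBS}, or found by direct optimization, as in \citet{DFM}.

\citet{SZH} call a martingale surely optimal if this maximum equals the price almost surely. They prove two main results. Their characterization theorem describes the martingales that are surely optimal at all dates. Their stability theorem says that, along a uniformly integrable sequence of martingales, the upper bounds converge to the price if the variance of the maximum tends to zero. On this basis they construct martingales by a backward regression. Both theorems are qualitative. In particular, the stability theorem gives no rate, makes no assertion about the martingales themselves, and yields no explicit error bound for the martingale that an algorithm returns.

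The characterization was extended by \citet{BS} to weakly optimal martingales and to optimality at a single date. \citet{Be} and \citet{BHS} analyze empirical criteria that favor a small variance. \citet{AKL} study a related backward least squares method, with a projection error bound that is exponential in the number of dates. The estimates of \citet[Theorem 2.2]{Be} and \citet[Remark 1.1]{AKL} bound the gap, or the variance, by the distance to an optimal martingale, which is unknown in practice. We establish estimates in the opposite direction. The closest result of that kind known to us comes from prophet theory: \citet{KN} bound the value of a stopping problem from below by the mean and variance of the maximum. This requires non-negative rewards, a property that is lost when a martingale is subtracted.

The paper is organized as follows. Section~\ref{secdual} fixes the notation. In Section~\ref{secdist} we turn the characterizations of sure optimality into exact distance formulas (Theorem~\ref{thdist}). The characterizations are the case of distance zero.

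Section~\ref{secstab} treats stability. Under a second moment condition, Theorem~\ref{thstab} gives the best horizon-free modulus in the stability theorem, and the best constant for the distance to the martingales that are surely optimal at the date considered. Corollary~\ref{corui} shows that, under the original hypotheses of \citet{SZH}, the martingales themselves approach this set. Theorem~\ref{thall} concerns sure optimality at all dates. There a dependence on the horizon is unavoidable, and its order is $T^{3/4}$.

In Section~\ref{secalg} we consider the residuals that the backward regression minimizes. They control the gap with no assumption on the size of the martingale. Theorem~\ref{thpath} is a pathwise inequality with best constant $3+2\sqrt2$, and it comes with an exercise rule. Theorem~\ref{thquarter} shows that, for square integrable residuals, the worst-case accumulation of errors over $T$ dates has order $T^{1/4}$. The optimality of the constant $3+2\sqrt2$ is proved in the Appendix.

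\section{Bermudan derivatives and dual martingales}\label{secdual}

Let $(Z_i)_{0\le i\le T}$ be an integrable process adapted to a filtration $(\mathcal F_i)$. We write $E_i$, $P_i$ and $\Var_i$ for conditional expectation, probability and variance given $\mathcal F_i$, and $\Delta x_i=x_i-x_{i-1}$. Stopping times take values in $\{0,\dots,T\}$. The Snell envelope
\[
Y^*_T=Z_T,\qquad Y^*_i=\max(Z_i,E_iY^*_{i+1}),
\]
is the smallest supermartingale dominating $Z$. Its Doob martingale $M^*$ has increments $Y^*_i-E_{i-1}Y^*_i$.

For a martingale $M$ with $M_0=0$, put
\[
\vt_i=\max_{i\le j\le T}(Z_j-M_j+M_i),\qquad V_i=E_i\vt_i,\qquad G_i=V_i-Y^*_i .
\]
The duality gap $G_i$ is non-negative by optional sampling. The martingale is \emph{surely optimal at $i$} if $\vt_i=Y^*_i$ a.s. We do not assume that $\mathcal F_0$ is trivial. Hence every statement about date $0$ applies at any date $i$, by passing to $(Z_j,M_j-M_i,\mathcal F_j)_{j\ge i}$.

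Among the martingales starting at zero, let $\cO_0$ be those that are surely optimal at $0$, and $\cO$ those that are surely optimal at all dates. Then
\begin{align}
N\in\cO_0&\iff Y^*_0+N_j\ge Z_j\ \text{ for all }j,\label{char0}\\
N\in\cO&\iff Y^*-N\ \text{ is non-increasing}.\label{char}
\end{align}
The first equivalence holds because the gap is non-negative. The second is the characterization theorem of \citet[Theorem 6 and Corollary 7]{SZH}. For a set $\mathcal A$ of martingales we write
\[
\dist(M,\mathcal A)=\inf_{N\in\mathcal A}E|M_T-N_T| .
\]

We often work with the penalized cash-flow and its past and future maxima,
\[
X_i=Z_i-M_i,\qquad \oX_i=\max_{j\le i}X_j,\qquad \Theta_i=\max_{j\ge i}X_j=\vt_i-M_i .
\]
Thus $\vt_0=\Theta_0=\oX_T$, and $Y^*_0\ge E_0X_\tau$ for every stopping time $\tau$. For $i<T$ let
\[
U_i=\vt_{i+1}-\Delta M_{i+1}-Z_i=\Theta_{i+1}-X_i .
\]
Then $\Theta_i-\Theta_{i+1}=U_i^-$, and
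\begin{equation}\label{rec}
\vt_i=Z_i+U_i^+,\qquad R:=\vt_0-X_T=\sum_{i<T}U_i^- .
\end{equation}
We call $R$ the terminal drawdown. Our estimates involve
\[
\sigma_i^2=E\Var_i\vt_i,\qquad v_i^2=E\Var_iU_i,\qquad D=\|R\|_2 .
\]
None of these quantities refers to $Y^*$. By \eqref{rec}, $\sigma_i\le v_i$.

\section{Distance to the surely optimal martingales}\label{secdist}

The following theorem says exactly what it costs to repair a violation of \eqref{char0} or \eqref{char}.

\begin{theorem}\label{thdist}
For every martingale $M$ with $M_0=0$,
\begin{align}
\min_{N\in\cO_0}E|M_T-N_T|&=2\sup_\tau E(Z_\tau-M_\tau-Y^*_0)^+,\label{d0}\\
\min_{N\in\cO}\sum_{i=1}^TE|\Delta M_i-\Delta N_i|&=2\sum_{i=1}^TE(\Delta Y^*_i-\Delta M_i)^+,\label{dall}
\end{align}
where the supremum is over stopping times. Both minima are attained.
\end{theorem}

\begin{proof}
i) If $N\in\cO_0$, then \eqref{char0} and Jensen's inequality give, for every $\tau$,
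\[
E(X_\tau-Y^*_0)^+\le E(N_\tau-M_\tau)^+\le E(N_T-M_T)^+=\tfrac12E|N_T-M_T| .
\]

For the converse, write the Snell envelope of $(X_j-Y_0^*)^+$ as $\Pi-B$, with $\Pi$ a martingale and $B$ non-decreasing, $B_0=0$. Then
\[
\Pi_j\ge (X_j-Y^*_0)^+,\qquad E\Pi_0=\sup_\tau E(X_\tau-Y^*_0)^+ .
\]
The martingale $Y^*_0+M+\Pi$ dominates $Z$, hence $Y^*$. So $Q=Y^*_0+M+\Pi-Y^*$ is a non-negative submartingale with $Q_0=\Pi_0$. As in the classical multiplicative Doob decomposition, put
\[
L_0=Q_0,\qquad L_{j+1}=L_j\,\frac{Q_{j+1}}{E_jQ_{j+1}}\qquad(0/0:=0).
\]
If $0\le L_j\le Q_j$, then $L_j\le E_jQ_{j+1}$, and therefore $0\le L_{j+1}\le Q_{j+1}$ and $E_jL_{j+1}=L_j$. By induction $L$ is a martingale with $0\le L\le Q$.

The martingale $N=M+\Pi-L$ starts at zero, and $Y^*_0+N=Y^*+Q-L\ge Z$. Thus $N\in\cO_0$, and
\[
E|M_T-N_T|\le E\Pi_T+EL_T=2E\Pi_0 .
\]

ii) Let $\xi_i=\Delta Y^*_i-\Delta M_i$. If $N\in\cO$, the centered variable $\Delta N_i-\Delta M_i$ dominates $\xi_i$ by \eqref{char}. Its $L_1$ norm is therefore at least $2E\xi_i^+$.

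Conversely, $E_{i-1}\xi_i\le0$, so $\lambda_i=E_{i-1}\xi_i^+/E_{i-1}\xi_i^-$ lies in $[0,1]$. Define $N_0=0$ and
\[
\Delta N_i=\Delta M_i+\xi_i^+-\lambda_i\xi_i^- .
\]
Then $N$ is a martingale, $\Delta N_i\ge\Delta Y^*_i$, and $E|\Delta N_i-\Delta M_i|=2E\xi_i^+$.
\end{proof}

In particular, \eqref{d0} gives
\begin{equation}\label{dtheta}
\dist(M,\cO_0)\le 2E(\vt_0-Y^*_0)^+ .
\end{equation}

\section{Sharp stability of surely optimal martingales}\label{secstab}

\subsection{Stability at a single date}

The stability proof in \citet{SZH} stops $X$ at a threshold, a device also familiar from prophet inequalities \citep{SC}. We integrate over a whole range of thresholds. We also allow the search to end at an arbitrary stopping time, which will matter in Section~\ref{secalg}.

\begin{lemma}\label{lemthr}
Let $\nu$ be a stopping time, let $\ell\ge Y^*_0$ be integrable and $\mathcal F_0$-measurable, and put $w=(\ell-\oX_\nu)^+$. Then
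\[
(\ell-Y^*_0)^2\le E_0\big[w^2+2w(\oX_\nu-X_\nu)\big].
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $b_t=Y^*_0+t(\ell-Y^*_0)$ and $\tau=\nu\wedge\inf\{j:X_j\ge b_t\}$. Then
\[
X_\tau\ge b_t-(b_t-X_\nu)1_{\{\oX_\nu<b_t\}} .
\]
Since $Y^*_0\ge E_0X_\tau$, it follows that
\[
t(\ell-Y^*_0)\le E_0\big[(b_t-X_\nu)1_{\{\oX_\nu<b_t\}}\big].
\]
The integrand is non-negative. Multiply by $2(\ell-Y^*_0)$, integrate over $t$, and use Tonelli's theorem. This gives
\[
(\ell-Y^*_0)^2\le 2E_0\int_{Y^*_0}^{\ell}(b-X_\nu)1_{\{\oX_\nu<b\}}\,db
\le 2E_0\int_0^w(\oX_\nu-X_\nu+u)\,du . \qedhere
\]
\end{proof}

\begin{theorem}\label{thstab}
Suppose that $\sigma_0$ and $D$ are finite. Then $\|G_0\|_2\le D$, and if $\sigma_0\le D$,
\begin{equation}\label{modulus}
\|E_0\vt_0-Y^*_0\|_2^2\le\sigma_0(2D-\sigma_0).
\end{equation}
In all cases,
\begin{equation}\label{modulus2}
\dist(M,\cO_0)^2\le 8\,\sigma_0\max(D,\sigma_0).
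\end{equation}
\end{theorem}

\begin{proof}
Write $\gamma=\|G_0\|_2$ and $\sigma=\sigma_0$. From $Y^*_0\ge E_0X_T$ we get $G_0\le E_0R$, so $\gamma\le D$. This also settles \eqref{modulus} for $\sigma=D$.

Let $\sigma<D$, and put
\[
\lambda=\frac{D}{D-\sigma},\qquad k=\Big(1+\frac{\gamma^2}{(D-\sigma)^2}\Big)^{1/2}.
\]
Apply Lemma~\ref{lemthr} with $\nu=T$ and $\ell=Y^*_0+\lambda G_0$. The two terms of
\[
\ell-\vt_0=(\lambda-1)G_0-(\vt_0-V_0)
\]
are orthogonal in $L_2$, so $\|w\|_2^2\le(\lambda-1)^2\gamma^2+\sigma^2=\sigma^2k^2$. Take expectations in the lemma and add $D^2$ to both sides:
\[
D^2k^2=\lambda^2\gamma^2+D^2\le\|R+w\|_2^2\le(D+\sigma k)^2 .
\]
Hence $(D-\sigma)k\le D$. Squaring gives $\gamma^2+(D-\sigma)^2\le D^2$, which is \eqref{modulus}.

Whether or not $\sigma\le D$, we now have
\[
\|\vt_0-Y^*_0\|_2^2=\gamma^2+\sigma^2\le2\sigma\max(D,\sigma).
\]
So \eqref{modulus2} follows from \eqref{dtheta}.
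\end{proof}

\begin{remark}\label{remD}
A real sequence with $x_0=0$ and running maximum $s$ satisfies
\begin{equation}\label{pathid}
s_T^2-2s_Tx_T=-2\sum_{j=1}^Ts_{j-1}\Delta x_j-\sum_{j=1}^T(\Delta s_j)^2,
\end{equation}
because $x_j=s_j$ whenever $\Delta s_j>0$. This identity is classical in the theory of maximal inequalities; see \citet{DS} and \citet{ABPST}. For square integrable $M$ and $x=-M$ it gives $E(s_T-x_T)^2\le EM_T^2$. Consequently
\[
D\le\big\|\max_jZ_j-Z_T\big\|_2+\|M_T\|_2 ,
\]
so no factor depending on $T$ is hidden in $D$. In the special case $Z\equiv0$, inequality \eqref{modulus} with $\|M_T\|_2$ in place of $D$ follows directly from \eqref{pathid}.
\end{remark}

Both bounds of Theorem~\ref{thstab} are best possible among bounds that hold for all $T$. The extremal martingales are discrete versions of those of \citet{AY}.

\begin{example}\label{exay}
Let $Z\equiv0$, so that $Y^*\equiv0$ and $\cO_0=\{0\}$. Fix $\kappa>0$. The martingale $X=-M$, in its natural filtration, climbs in steps of $1/T$ until it falls. From the level $x=j/T<1$ it falls to $x-\kappa(1-x)$ with probability $1/(1+\kappa(T-j))$, and after a fall it stays constant.

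Here $R=\kappa(1-\vt_0)$. Since $EX_T=0$, the gap is $\gamma=E\vt_0=ER=\kappa/(1+\kappa)$. Taking expectations in \eqref{pathid} gives $(1+2\kappa)E\vt_0^2=2\kappa\gamma+\gamma/T$. Therefore
\[
\sigma_0^2=\frac{\gamma^2+\gamma/T}{1+2\kappa},\qquad D^2=\gamma^2+\kappa^2\sigma_0^2 .
\]
In the limit $T\to\infty$ we obtain $\gamma^2=(1+2\kappa)\sigma_0^2$ and $D=(1+\kappa)\sigma_0$. This is equality in \eqref{modulus}, and every limiting ratio $\sigma_0/D\in(0,1)$ occurs.

If instead $T$ is fixed and $\kappa\to\infty$, then $\sigma_0\to0$ and $\sigma_0D\to(1+1/T)/2$, while $\dist(M,\cO_0)\ge2P(X_T=1)\to2$. Since $T$ is arbitrary, the constant $8$ in \eqref{modulus2} cannot be lowered.
\end{example}

A truncation removes the second moments. The first assertion below is Theorem~12 of \citet{SZH}. The other two strengthen its conclusion.

\begin{corollary}\label{corui}
Fix $Z$ and $T$. Let $M^{(n)}$ be martingales starting at zero such that $(M^{(n)}_T)_n$ is uniformly integrable and $\Var_0\vt_0^{(n)}\to0$ in probability. Then $EG_0^{(n)}\to0$ and $\dist(M^{(n)},\cO_0)\to0$. If $\Var_i\vt_i^{(n)}\to0$ in probability for every $i$, then also $\dist(M^{(n)},\cO)\to0$.
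\end{corollary}

\begin{proof}
We suppress $n$ and write $s^2=\Var_0\vt_0$. For $\lambda>0$, replace $Z_T$ by $Z_T+(R-\lambda)^+$. This leaves $\vt_0$ unchanged, turns $R$ into $R\wedge\lambda$, and raises $Y^*_0$ by at most $E_0(R-\lambda)^+$. The gap of the new problem is at most $\lambda$. By Lemma~\ref{lemthr} with $\nu=T$ and $\ell=V_0$, it is also at most $(s^2+2\lambda s)^{1/2}$. Hence
\[
EG_0\le E\min\big(\lambda,(s^2+2\lambda s)^{1/2}\big)+E(R-\lambda)^+ .
\]
The variables $R$ and $|\vt_0|$ are bounded by $2\sum_j(|Z_j|+|M_j|)$, so they are uniformly integrable in $n$. Letting $n\to\infty$ and then $\lambda\to\infty$ gives $EG_0\to0$.

The variables $E_0|\vt_0-V_0|\le s$ are uniformly integrable and tend to zero in probability. Thus $E|\vt_0-Y^*_0|\to0$, and \eqref{dtheta} applies.

Under the last hypothesis the same argument gives $E|\vt_i-Y^*_i|\to0$ for all $i$. From $\vt_i\ge\vt_{i+1}-\Delta M_{i+1}$ we get $\Delta Y^*_{i+1}-\Delta M_{i+1}\le E_{i+1}(\vt_i-Y^*_i)$. Now use \eqref{dall}.
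\end{proof}

\subsection{Stability at all dates}

We next estimate the distance to the set $\cO$ of the characterization theorem. Summing the single-date bounds would cost a factor $T$. We do better by distributing the drawdown over the dates, as in \eqref{rec}.

\begin{theorem}\label{thall}
If $D$ and all $\sigma_i$ are finite, then
\[
\dist(M,\cO)\le\Big(\sum_{i<T}\sigma_i^2\Big)^{1/2}+4D^{1/2}\Big(\sum_{i<T}\sigma_i^{2/3}\Big)^{3/4}.
\]
In particular, if $\sigma:=\max_i\sigma_i\le D$, then $\dist(M,\cO)\le5T^{3/4}\sqrt{\sigma D}$.
\end{theorem}

\begin{proof}
i) We first estimate the defect of $V$ in the Bellman equation. By \eqref{rec} it equals
\[
\delta_i:=V_i-\max(Z_i,E_iV_{i+1})=E_iU_i^+-(E_iU_i)^+=\min(E_iU_i^+,E_iU_i^-).
\]
Since $U_i^+U_i^-=0$ and $\Var_iU_i^+=\Var_i\vt_i$,
\[
\delta_i^2\le E_iU_i^+\,E_iU_i^-=E_i\big[(E_iU_i^+-U_i^+)U_i^-\big]\le\big(\Var_i\vt_i\;E_i(U_i^-)^2\big)^{1/2}.
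\]
H\"older's inequality gives $E\delta_i\le(\sigma_i\|U_i^-\|_2)^{1/2}$. By \eqref{rec}, $\sum_i\|U_i^-\|_2^2\le D^2$. A second application of H\"older's inequality yields
\begin{equation}\label{defect}
\delta:=\sum_{i<T}E\delta_i\le D^{1/2}\Big(\sum_{i<T}\sigma_i^{2/3}\Big)^{3/4}.
\end{equation}

ii) Subtracting the Bellman equation for $Y^*$ from the definition of $\delta_i$ gives
\begin{equation}\label{gaprec}
G_i\le\delta_i+E_iG_{i+1},\qquad G_T=0 .
\end{equation}
So $G_i+\sum_{j<i}\delta_j$ is a submartingale. Write its Doob decomposition as $G_0+K_i+B_i$, with $K$ a martingale, $B$ non-decreasing, and $K_0=B_0=0$. Then
\[
\Delta G_{i+1}\ge\Delta K_{i+1}-\delta_i,\qquad K_T=\sum_{j<T}\delta_j-(G_0+B_T).
\]
Thus $K_T$ is the difference of two non-negative variables, each with mean $\delta$. It follows that $E|K_T|\le2\delta$.

iii) The variables $\eta_{i+1}=E_{i+1}\vt_i-V_i$ are martingale differences with $E\eta_{i+1}^2\le\sigma_i^2$. Conditioning $\vt_i\ge\vt_{i+1}-\Delta M_{i+1}$ on $\mathcal F_{i+1}$ gives $\Delta V_{i+1}\le\Delta M_{i+1}+\eta_{i+1}$. Hence the martingale $M'_i=M_i+\sum_{j=1}^i\eta_j-K_i$ satisfies
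\[
\Delta Y^*_{i+1}=\Delta V_{i+1}-\Delta G_{i+1}\le\Delta M'_{i+1}+\delta_i .
\]
By \eqref{dall}, $\dist(M',\cO)\le2\delta$. Also $E|M_T-M'_T|\le(\sum_i\sigma_i^2)^{1/2}+2\delta$. The triangle inequality and \eqref{defect} complete the proof.
\end{proof}

\begin{example}\label{exall}
The order $T^{3/4}\sqrt{\sigma D}$ is attained. Let $T=2n$ and $0<p\le1/T$. Let $\zeta_0,\zeta_1,\dots$ be independent with
\begin{equation}\label{zeta}
P(\zeta_k=1)=1-p,\qquad P\big(\zeta_k=-(1-p)/p\big)=p .
\end{equation}
Put $Z_i=n-\lfloor i/2\rfloor$, $\Delta M_{2k+1}=-\zeta_k$ and $\Delta M_{2k+2}=0$, and use the filtration of $M$. Then $Y^*=Z$. A martingale in $\cO$ cannot move at odd dates, by \eqref{char}, nor at even dates, where no information arrives. So $\cO=\{0\}$, and
\[
\dist(M,\cO)=E|M_T|\ge2n(1-p)^n\ge n .
\]

Since $\zeta_k\le1$, we have $X_{j+2}\le X_j$ for all $j$. Hence $\vt_{2k}=Z_{2k}+\zeta_k^+$ and $\vt_{2k+1}=Z_{2k+1}$ for $k<n$, and $\sigma^2=p(1-p)$. Moreover $R=n+\zeta_0^+-\sum_{k<n}\zeta_k$, so
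\[
\sigma\le n\le D\le n+1+\sqrt{n/p}\le3\sqrt{n/p}.
\]
Therefore $\sigma D\le3\sqrt n$, and
\[
\dist(M,\cO)\ge\tfrac13T^{3/4}\sqrt{\sigma D}.
\]
The ratio $\sigma/D$ becomes arbitrarily small as $p\to0$.

Now take $p=1/T$ and divide $Z$ and $M$ by $n$. Then $0\le Z\le1$, $EM_T^2\le2$, and $|\vt_i-Y^*_i|\le2/T$ on every path and at every date. Nevertheless $\dist(M,\cO)\ge1$. In contrast to \eqref{char0}, the characterization \eqref{char} is thus not stable uniformly in the horizon.
\end{example}

\section{Error bounds for backward dual algorithms}\label{secalg}

Example~\ref{exay}, like Example~14 of \citet{SZH}, shows that $\sigma_0$ alone cannot control the gap. The backward algorithm of that paper, however, controls more than $\sigma_0$. At date $i$ it selects an increment $\Delta M_{i+1}$ and an $\mathcal F_i$-measurable continuation value $c_i$ by minimizing the mean square of the residual
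\begin{equation}\label{resid}
r_{i+1}=\vt_{i+1}-\Delta M_{i+1}-c_i,\qquad 0\le i<T .
\end{equation}
We have $Er_{i+1}^2\ge v_i^2$, with equality for $c_i=E_i\vt_{i+1}$. The least squares step of \citet{AKL} also amounts to minimizing $v_i^2$. We now show that these residuals suffice, whatever the size of $M$ and however $M$ and $c$ were obtained.

\subsection{A pathwise inequality and an exercise rule}

The usual rule exercises as soon as $Z_i\ge c_i$. It may lose a large multiple of the residuals. For $Z_i=T-i$, $M=0$ and $c_i=Z_i+1$, all residuals equal $-2$, but the rule waits until $T$ and loses $T$. The time at which $X$ attains its maximum, studied by \citet{AKL2}, has no such loss but is in general not a stopping time.

We modify the usual rule by adding a fraction $a\in(0,1)$ of the current drawdown to the cash-flow:
\begin{equation}\label{rule}
\tau_a=T\wedge\inf\big\{i<T:\ Z_i+a(\oX_i-X_i)\ge c_i\big\}.
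\end{equation}
This rule needs no knowledge of the size of the residuals.

\begin{theorem}\label{thpath}
Let $M$ be a martingale with $M_0=0$, and let $(c_i)_{i<T}$ be any adapted real process.

i) For every $a\in(0,1)$, on every path,
\begin{equation}\label{path}
\vt_0-(Z_{\tau_a}-M_{\tau_a})\le\frac{\max_ir_i^-}{a(1-a)}+\frac{\max_ir_i^+}{1-a}.
\end{equation}
For $a=\sqrt2-1$ the right-hand side is at most $(3+2\sqrt2)\max_i|r_i|$, and consequently
\begin{equation}\label{pathmean}
G_0\le E_0\vt_0-E_0Z_{\tau_a}\le(3+2\sqrt2)\,E_0\max_i|r_i| .
\end{equation}

ii) For every $0<K<3+2\sqrt2$ there are a horizon $T$, a finite filtered probability space and adapted processes $Z$ and $c$ such that, with $M=0$, every stopping time $\tau$ satisfies $\vt_0-Z_\tau>K\max_i|r_i|$ with positive probability.
\end{theorem}

\begin{proof}
Part ii) is proved in the Appendix. For i), write $\tau=\tau_a$, $e_\pm=\max_ir_i^\pm$ and $C_i=c_i-M_i$. Then $r_{i+1}=\Theta_{i+1}-C_i$, and the condition in \eqref{rule} reads
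\begin{equation}\label{rule2}
(1-a)X_i+a\oX_i\ge C_i .
\end{equation}
If $\tau<T$, then
\[
\Theta_\tau\le\max(X_\tau,C_\tau)+e_+\le(1-a)X_\tau+a\Theta_0+e_+ .
\]
The inequality between the outer terms also holds if $\tau=T$, since $\Theta_T=X_T$. Rearranging it gives
\begin{equation}\label{step1}
(1-a)(\Theta_0-X_\tau)\le\Theta_0-\Theta_\tau+e_+ .
\end{equation}

It remains to show that $a(\Theta_0-\Theta_\tau)\le e_-$. Suppose $\Theta_0>\Theta_\tau$, and let $\rho$ be the last index with $X_\rho>\Theta_\tau$. Then $\rho<\tau$, $\Theta_{\rho+1}=\Theta_\tau$ and $\oX_\rho=\Theta_0$. Since \eqref{rule2} fails at $\rho$,
\[
e_-\ge C_\rho-\Theta_\tau>(1-a)X_\rho+a\Theta_0-\Theta_\tau\ge a(\Theta_0-\Theta_\tau).
\]
Together with \eqref{step1} this proves \eqref{path}.

The sum of the two coefficients in \eqref{path} is $(1+a)/(a(1-a))$, which equals $3+2\sqrt2$ at $a=\sqrt2-1$. Optional sampling gives \eqref{pathmean}.
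\end{proof}

Inequality \eqref{pathmean} bounds the whole width of the price interval. The next corollary identifies what the largest residual measures.

\begin{corollary}\label{cortwo}
Let $c_i=E_i\vt_{i+1}$ and $1<p<\infty$. Up to constant factors that depend only on $p$, the norm $\|\max_i|r_i|\|_p$ is equivalent to
\[
\big\|\max_i|\vt_i-Y^*_i|\big\|_p+\big\|\max_i|\Delta M_i-\Delta M^*_i|\big\|_p .
\]
\end{corollary}

\begin{proof}
Let $e=\max_i|r_i|$. Inequality \eqref{pathmean}, applied at date $i+1$, gives
\[
0\le c_i-E_iY^*_{i+1}=E_iG_{i+1}\le6E_ie .
\]
Compare $\vt_i=\max(Z_i,c_i+r_{i+1})$ with the Bellman equation. This shows that $|\vt_i-Y^*_i|\le e+6E_ie$. Moreover,
\[
r_i=(\vt_i-Y^*_i)-E_{i-1}(\vt_i-Y^*_i)+\Delta M^*_i-\Delta M_i .
\]
Both directions now follow from Doob's $L_p$ inequality.
\end{proof}

\subsection{Accumulation of the regression errors}

A regression controls $v_i$ separately at each date. Since $\delta_i\le\frac12E_i|U_i-E_iU_i|$, summing \eqref{gaprec} gives $EG_0\le\frac T2\max_iv_i$. The true worst-case growth is much slower. To see this, we use the rule \eqref{rule} to end the threshold search of Lemma~\ref{lemthr}.

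\begin{theorem}\label{thquarter}
If all $v_i$ are finite, then
\begin{equation}\label{quarter}
\|E_0\vt_0-Y^*_0\|_2^2\le20\,\sigma_0\Big(\sum_{i<T}v_i^2\Big)^{1/2}.
\end{equation}
In particular, $\|G_0\|_2\le\sqrt{20}\,T^{1/4}\max_iv_i$. Conversely, for every $T\ge4$ there are $Z$ and $M$ with $G_0\ge\frac14T^{1/4}\max_iv_i>0$.
\end{theorem}

\begin{proof}
i) Let $v^2=\sum_iv_i^2$. Let $C_i$ be an $\mathcal F_i$-measurable conditional median of $\Theta_{i+1}$, and put $c_i=C_i+M_i$. A median lies within one standard deviation of the mean, so $Er_{i+1}^2\le2v_i^2$.

Take $\nu=\tau_{1/2}$. With $e_\pm=\max_ir_i^\pm$ we have $e_+^2+e_-^2\le\sum_ir_i^2$. So \eqref{path} and the Cauchy--Schwarz inequality give
\begin{equation}\label{dd}
\|\oX_\nu-X_\nu\|_2\le\|4e_-+2e_+\|_2\le\sqrt{40}\,v .
\end{equation}

Next we claim that, for every $\mathcal F_0$-measurable $b$,
\begin{equation}\label{half}
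P(\oX_\nu<b)\le2P(\vt_0<b).
\end{equation}
For $i<T$, on the $\mathcal F_i$-measurable event $\{\nu=i,\ \oX_i<b\}$, condition \eqref{rule2} gives $C_i\le\oX_i<b$. Since $\vt_0=\max(\oX_i,\Theta_{i+1})$, on this event
\[
P_i(\vt_0<b)\ge P_i(\Theta_{i+1}\le C_i)\ge\tfrac12 .
\]
On $\{\nu=T\}$ we have $\oX_\nu=\vt_0$. Summing over the values of $\nu$ proves \eqref{half}.

Let $w=(V_0-\oX_\nu)^+$. Take $b=V_0-t$ in \eqref{half} and integrate against $2t\,dt$ over $t>0$. This gives $Ew^2\le2\sigma_0^2$. Now Lemma~\ref{lemthr} with $\ell=V_0$, together with \eqref{dd}, yields
\[
\|G_0\|_2^2\le2\sigma_0^2+2\sqrt{80}\,\sigma_0v\le20\,\sigma_0v,
\]
because $\sigma_0\le v_0\le v$. This is \eqref{quarter}. The second bound follows from $\sigma_0\le\max_iv_i$ and $v\le\sqrt T\max_iv_i$.

ii) Let $Z\equiv0$ and $p=T^{-3/2}$. Let $X=-M$, in its natural filtration, have the increments \eqref{zeta} up to and including the first negative one, and stay constant afterwards. Then
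\[
G_0=E\vt_0\ge T(1-p)^T\ge T(1-T^{-1/2})\ge T/2 .
\]
If the fall has occurred by date $i$, then $U_i=0$. Otherwise there are three cases:
\begin{itemize}
\item no fall occurs, and $U_i=T-i$;
\item the fall occurs at $i+1$, with conditional probability $p$, and $U_i=-(1-p)/p$;
\item the fall occurs later, with conditional probability at most $pT$, and $0\le U_i\le T$.
\end{itemize}
Bounding the conditional variance by the second moment about $T-i$, we get
\[
v_i^2\le p(T+1/p)^2+pT^3=T^{3/2}\big((1+T^{-1/2})^2+1\big)\le4T^{3/2}.
\]
Hence $\frac14T^{1/4}\max_iv_i\le T/2\le G_0$.
\end{proof}

\subsection*{Concluding remark}

All bounds above concern population quantities. When they are applied to the output of a simulation algorithm, these quantities must be estimated on independent paths, and we have not treated the resulting sampling error. Optimality is meant over all cash-flows and filtrations, so particular models may allow better rates. The constant $3+2\sqrt2$ is optimal for the pathwise inequality. We do not know the best constant in its averaged form \eqref{pathmean}, nor the best numerical constants in Theorems~\ref{thall} and~\ref{thquarter}.

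\section{Appendix}

We prove Theorem~\ref{thpath} ii). The construction uses a linear recursion with non-real characteristic roots. This is a standard source of lower bounds for doubling strategies in online optimization; see \citet{CK} for a survey of such strategies.

\medskip
\emph{Step 1: two auxiliary functions.} Since $1/K>3-2\sqrt2$, we can choose $\varepsilon\in(3-2\sqrt2,\frac12)$ with $K\varepsilon<1$. Define
\[
y_0=0,\qquad y_1=1,\qquad \varepsilon y_{k+1}=(1-\varepsilon)y_k-y_{k-1}\quad(k\ge1).
\]
As $(1-\varepsilon)^2<4\varepsilon$, we have $y_k=\varrho^{k-1}\sin(k\varphi)/\sin\varphi$ with $\varrho>0$ and $0<\varphi<\pi$. So there is a first index $n$ with $y_{n+1}\le y_n$. Since $y_2=(1-\varepsilon)/\varepsilon>1$, we have $n\ge2$.

Let $y(t)$ be the linear interpolation of this sequence on $[0,n+1]$, and put $y(t)=0$ for $t<0$. Then $y$ increases strictly on $[0,n]$, has a Lipschitz constant $\Lambda\ge1$, and satisfies $y\le y(n)$. The function
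\[
f(t)=y(t-1)+\varepsilon y(t)
\]
is non-decreasing on $[0,n]$, and
\begin{equation}\label{app}
y(t)-f(t)\le\varepsilon y(t+1),\qquad 0\le t\le n .
\end{equation}
Indeed, on $[1,n]$ the recursion gives equality. On $[0,1]$ the two sides are $(1-\varepsilon)t$ and $(1-\varepsilon)t+\varepsilon(1-t)$.

\medskip
\emph{Step 2: the model.} Choose an integer $m$ with $K(\varepsilon+(\Lambda+1)/m)<1$. Put $T=nm$ and $t_i=i/m$. There are outcomes $\omega_0,\dots,\omega_T$, all of positive probability. The atoms of $\mathcal F_i$ are $\{\omega_0\},\dots,\{\omega_{i-1}\}$ and $\{\omega_i,\dots,\omega_T\}$. Let
\[
u_0=-\varepsilon/m,\qquad u_k=y(t_k-1)\quad(0<k<T),\qquad u_T=y(n).
\]
On $\omega_k$ define
\[
Z_i=\begin{cases}-y(t_i),& i\le k,\\ -u_k,& i>k,\end{cases}
\qquad
c_i=\begin{cases}\varepsilon/m,& i=0,\\ -f(t_i),& 1\le i\le k,\\ -u_k,& i>k.\end{cases}
\]
Both processes are adapted. Adding $y(n)$ to both would make $Z$ non-negative without changing the losses or the residuals.

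\medskip
\emph{Step 3: every stopping time fails.} Let $\tau$ be a stopping time and $k=\tau(\omega_T)$. Then also $\tau(\omega_k)=k$. We evaluate everything on $\omega_k$.

If $k=0$, all residuals vanish, while $\vt_0-Z_\tau=\varepsilon/m>0$.

If $k\ge1$, then $\vt_0-Z_\tau=y(t_k)>0$. The residuals $r_{i+1}$ with $i>k$ vanish. The others are
\[
r_{i+1}=-c_i-\min\big(y(t_{i+1}),u_k\big),\qquad i\le k,\ i<T .
\]
For $1\le k\le m$ we have $u_k=0$, so $|r_{i+1}|=|c_i|\le\varepsilon y(t_k)$. The assertion follows from $K\varepsilon<1$.

Finally let $k>m$, so that $y(t_k)\ge1$. Each remaining residual $r_{i+1}$ differs by at most $(\Lambda+1)/m$ from
\[
q_i=f(t_i)-\min\big(y(t_i),u_k\big)=f(t_i)-y(s),
\]
where $s=\min(t_i,t_k-1)$ if $k<T$, and $s=t_i$ if $k=T$. Since $s\ge t_i-1$, we have $q_i\le\varepsilon y(t_i)\le\varepsilon y(t_k)$. Since $0\le s\le t_i$, monotonicity of $f$ and \eqref{app} give
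\[
-q_i\le y(s)-f(s)\le\varepsilon y(s+1)\le\varepsilon y(t_k).
\]
The last step uses $s+1\le t_k$ if $k<T$, and $y\le y(n)$ if $k=T$. Hence
\[
K\max_i|r_i|\le K\Big(\varepsilon+\frac{\Lambda+1}{m}\Big)y(t_k)<y(t_k)=\vt_0-Z_\tau ,
\]
which completes the proof. \qed

\end{document}
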